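# A SHORT PROOF OF THE ALMOST EVERYWHERE CONVERGENCE OF NEAREST NEIGHBOR AND KERNEL REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Suppose that a regression function $m(x)=E(Y|X=x)$ on $R^d$ is estimated from an independent sample by a nearest neighbor or kernel estimate $m_n$, and that $E|Y|^p<\infty$ for some $p\ge1$. Devroye (1981) proved that $E|m_n(x)-m(x)|^p\to0$ for almost all $x$, whatever the distribution of $(X,Y)$. We give a short self-contained proof that treats both estimates and all $p\ge 1$ together. It rests on one observation: when all other data points are fixed, the weight of $X_i$ is dominated by a multiple of the indicator of a ball. No differentiation theorem, exponential inequality or moment inequality for higher powers of sums is needed.

*AMS subject classifications.* Primary 62G05; secondary 62G08, 42B25.

*Key words and phrases.* Regression function, nearest neighbor estimate, kernel estimate, pointwise consistency, maximal inequality.

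## 1. Introduction

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)$ with values in $R^d\times R$ and $E|Y|<\infty$. Write $\mu$ for the law of $X$, and fix any norm $\|\cdot\|$ on $R^d$. We study two estimates of $m(x)=E(Y|X=x)$, both of the form

$$m_n(x)=\sum_{i=1}^n W_{ni}(x)Y_i. \tag{1.1}$$

For the *nearest neighbor estimate*, the data are ordered by their distance from $x$, the smaller index coming first in case of a tie. The $j$th point in this order receives weight $v_{nj}$, where $(v_{n1},\dots,v_{nn})$ is a fixed probability vector. For the *kernel estimate*, a Borel function $K\ge0$ and bandwidths $h=h_n>0$ are given, and

$$W_{ni}(x)=K((X_i-x)/h)\Big/\sum_{j=1}^nK((X_j-x)/h),\qquad 0/0=0. \tag{1.2}$$

Distribution-free convergence of $E|m_n(X)-m(X)|^p$ is due to Stone (1977) for the first estimate, and to Devroye and Wagner (1980) and Spiegelman and Sacks (1980) for the second. Devroye (1981, Theorem 2.1) obtained the pointwise property

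$$E|m_n(x)-m(x)|^p\to0\quad\text{for almost all }x(\mu),\quad\text{whenever }p\ge1\text{ and }E|Y|^p<\infty. \tag{1.3}$$

His proof uses the Lebesgue–Besicovitch differentiation theorem, a maximal inequality, the relative differentiation of measures, and the inequalities of Marcinkiewicz–Zygmund and Bernstein. It requires separate calculations for the two estimates, and separate arguments for $p\ge2$ and $p<2$. Greblicki, Krzyżak and Pawlak (1984) proved pointwise convergence in probability for a wider class of kernels. Biau and Devroye (2015, Chapter 11) give a textbook treatment of the nearest neighbor case. For the role of ties with a single neighbor, see Cesari and Colomboni (2020). The other proofs of (1.3) known to us handle one estimate at a time and take the differentiation theorem as given.

In this paper we prove Devroye's theorem with its original hypotheses. The plan is that of Stone (1977): approximate $Y$ by a continuous function of $X$ plus bounded noise, and control the remainder. We control it at individual points by a maximal inequality, as in the classical Banach principle for almost everywhere convergence. Bounds by a maximal function already occur in Devroye (1981, Sections 2 and 3). What we add is a short identity that gives such a bound for both estimates, ties included, and the observation that this bound makes the rest of the apparatus unnecessary. Apart from elementary probability and measure theory, we use only the density of the bounded continuous functions in $L^p(\mu)$.

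Let $S(x,s)=\{y:\|y-x\|\le s\}$. A *ball about* $x$ is a set $S(x,s)$ or $\{y:\|y-x\|<s\}$ with $0\le s<\infty$. All the geometry is contained in the following maximal inequality, which we prove in full.

**LEMMA 1.1.** *Let $\nu$ be a finite Borel measure on $R^d$ and let $t>0$. For all $x$ outside a set of $\mu$-measure at most $3^d\nu(R^d)/t$,*

$$\nu(B)\le t\mu(B)\quad\text{for every ball }B\text{ about }x. \tag{1.4}$$

**PROOF OF LEMMA 1.1.** Call a ball $B$ *heavy* if $\nu(B)>t\mu(B)$. List the positive rationals as $q_1,q_2,\dots$. Let $A_l$ be the Borel set of all $x\in S(0,l)$ such that one of $S(x,q_1),\dots,S(x,q_l)$ is heavy. Every nonempty ball about $x$ is a monotone limit of balls $S(x,q_j)$, so (1.4) holds outside $\bigcup_l A_l$. Since the $A_l$ increase, it suffices to bound $\mu(A_l)$.

Choose heavy balls $S(x_1,s_1),S(x_2,s_2),\dots$ with radii in $\{q_1,\dots,q_l\}$, taking each time a largest one whose center is a point of $A_l$ not yet covered. The radii are nonincreasing, so

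$$\|x_i-x_j\|>\max(s_i,s_j),\qquad i\ne j.$$

As $A_l$ is bounded, the process stops, and the chosen balls then cover $A_l$.

Fix $y$ and write $x_i-y=a_iu_i$ with $a_i\ge0$ and $\|u_i\|=1$. If $y$ lies in the $i$th and $j$th balls, $i\neq j$, and $a_i\ge a_j$, then

$$a_i\le s_i<\|x_i-x_j\|\le(a_i-a_j)+a_j\|u_i-u_j\|,$$

which forces $\|u_i-u_j\|>1$. The corresponding sets $S(u_i,1/2)$ are therefore disjoint subsets of $S(0,3/2)$. Comparing volumes, we see that $y$ lies in at most $3^d$ of the chosen balls. Hence

$$t\mu(A_l)\le\sum_i\nu(S(x_i,s_i))\le3^d\nu(R^d).\qquad\square$$

**REMARK 1.1.** Lemma 1.1 is classical, and is usually deduced from Besicovitch's covering theorem. The selection rule and the unit vector argument above are standard; see Aldaz (2018, Lemma 2.6 and Theorem 3.2). Allowing only finitely many radii lets us apply them directly to $\mu$.

Devroye's theorem is stated and proved in Section 2. Section 3 shows that the same proof covers the nearest neighbor weights of Stone (1977).

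## 2. Pointwise consistency

**THEOREM 2.1** (Devroye, 1981). *Property (1.3) holds for the nearest neighbor estimate if, for some integers $k=k_n$,*

$$k\to\infty,\qquad k/n\to0,\qquad \sup_n k\max_iv_{ni}<\infty,\qquad v_{ni}=0\ \text{ for }i>k. \tag{2.1}$$

*It holds for the kernel estimate if, for some positive $r,c_1,c_2$,*

$$h\to0,\qquad nh^d\to\infty,\qquad c_1I_{(\|u\|\le r)}\le K(u)\le c_2I_{(\|u\|\le r)}. \tag{2.2}$$

We describe the two estimates in a common notation, suppressing $n$ and $x$. For the nearest neighbor estimate, take $n$ so large that $k<n$, let $J$ be the set of indices of the first $k$ neighbors of $x$, and put $C=\sup_nk\max_iv_{ni}$. For the kernel estimate, put $J=\{i:X_i\in S(x,rh)\}$ and $C=c_2/c_1$. Let $N$ be the number of elements of $J$. Set $U_i=1/N$ for $i\in J$ and $U_i=0$ otherwise. In both cases

$$0\le W_i\le CU_i,\qquad \sum_iW_i=\sum_iU_i=I_{(N\ge1)}. \tag{2.3}$$

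The key step is the following bound, which does not depend on $n$.

**LEMMA 2.1.** *Let $(X_i,Z_i)$ be independent copies of a pair $(X,Z)$ with $E|Z|^p<\infty$, and let $\nu(A)=E\{|Z|^pI_{(X\in A)}\}$. If (1.4) holds at $x$, then*

$$E\Big|\sum_iW_iZ_i\Big|^p\le Ct.$$

**PROOF OF LEMMA 2.1.** Fix $i$. We claim that

$$U_i=a\,I_{(X_i\in B)}, \tag{2.4}$$

where the number $a>0$ and the ball $B$ about $x$ depend only on the points $X_j$, $j\ne i$.

For the kernel estimate, take $B=S(x,rh)$ and $1/a=1+\#\{j\ne i:X_j\in B\}$. For the nearest neighbor estimate, take $a=1/k$, and let $X_l$ be the $k$th neighbor of $x$ among the points other than $X_i$. Then $i\in J$ exactly when $X_i$ precedes $X_l$. So $B$ is the ball of radius $\|X_l-x\|$, closed if $i<l$ and open if $i>l$.

Since $(X_i,Z_i)$ is independent of $(a,B)$, (2.4) and (1.4) give

$$E\{U_i|Z_i|^p\}=E\{a\,\nu(B)\}\le t\,E\{a\,\mu(B)\}=t\,EU_i.$$

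By Jensen's inequality and (2.3), $|\sum_iW_iZ_i|^p\le C\sum_iU_i|Z_i|^p$. Take expectations and use $\sum_iU_i\le1$. $\square$

**LEMMA 2.2.** *Let $D=\max_{i\in J}\|X_i-x\|$, with $D=0$ if $J$ is empty. For almost all $x(\mu)$, we have $N\to\infty$ and $D\to0$ in probability.*

**PROOF OF LEMMA 2.2.** Apply Lemma 1.1 with $\nu$ the standard normal law and $t=1,2,\dots$. Almost every $x$ satisfies (1.4) for some $t$. The normal density is bounded away from zero on $S(x,1)$, so for such an $x$ there is a $c>0$ with

$$\mu(S(x,s))\ge cs^d,\qquad 0<s\le1.$$

For the kernel estimate, $D\le rh\to0$. Also, $N$ is binomial with mean at least $cr^dnh^d$ for large $n$, so Chebyshev's inequality gives $P(N<EN/2)\le4/EN\to0$.

For the nearest neighbor estimate, $N=k\to\infty$. If $D>s>0$, then the fraction of the sample in $S(x,s)$ is less than $k/n$. The probability of this tends to $0$ by the law of large numbers, because $k/n\to0$ and $\mu(S(x,s))>0$. $\square$

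**PROOF OF THEOREM 2.1.** Given $\epsilon>0$, we first write

$$Y=f(X)+\xi+Z, \tag{2.5}$$

where $f$ is bounded and continuous, $\xi$ is bounded with $E(\xi|X)=0$, and $E|Z|^p\le\epsilon^2$. To do so, put $Y'=YI_{(|Y|\le\gamma)}$ and $\xi=Y'-E(Y'|X)$, so that $|\xi|\le2\gamma$. Then

$$Z=(Y-Y')+\{E(Y'|X)-f(X)\},$$

and both terms can be made small in $L^p$ by choosing first $\gamma$ and then $f$.

Since $m(X)-f(X)=E(Z|X)$, we also have $\int|m-f|^p\,d\mu\le\epsilon^2$. Let $\nu$ be as in Lemma 2.1, so that $\nu(R^d)\le\epsilon^2$. By Lemma 1.1 and Markov's inequality, there is a set $G_\epsilon$ with $\mu(G_\epsilon^c)\le(3^d+1)\epsilon$ on which (1.4) holds with $t=\epsilon$ and $|m(x)-f(x)|^p\le\epsilon$. After removing a null set, we may assume that the conclusion of Lemma 2.2 also holds on $G_\epsilon$.

Fix $x\in G_\epsilon$ and split each $Y_i$ as in (2.5). Then

$$m_n(x)-m(x)=\underbrace{\sum_iW_if(X_i)-f(x)}_{T_1}+\underbrace{\sum_iW_i\xi_i}_{T_2}+\sum_iW_iZ_i+\{f(x)-m(x)\}. \tag{2.6}$$

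When $N\ge1$, we have $|T_1|\le\sup_{y\in S(x,D)}|f(y)-f(x)|$. Given $X_1,\dots,X_n$, the $\xi_i$ are independent and centered, so

$$ET_2^2\le4\gamma^2E\sum_iW_i^2\le4\gamma^2E\min(1,C/N).$$

By Lemma 2.2, $T_1$ and $T_2$ thus tend to $0$ in probability. They are bounded by constants, so they also tend to $0$ in $L^p$. Applying Minkowski's inequality to (2.6), and Lemma 2.1 to its third term, we obtain

$$\limsup_{n\to\infty}\,\{E|m_n(x)-m(x)|^p\}^{1/p}\le(C\epsilon)^{1/p}+\epsilon^{1/p},\qquad x\in G_\epsilon.$$

Finally, let $\epsilon$ run through $2^{-1},2^{-2},\dots$. By the Borel–Cantelli lemma, almost every $x$ belongs to all but finitely many of the sets $G_\epsilon$. At such an $x$ the upper limit is $0$. $\square$

**REMARK 2.1.** The sets $G_\epsilon$ do not depend on the weights. For a given distribution, norm and $p$, one null set therefore serves for all the estimates in Theorem 2.1.

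**REMARK 2.2.** Leaving out one observation is a familiar device. Devroye (1981) uses it for the kernel estimate, followed by a tail bound for the denominator in (1.2). Györfi, Pestov, Walk and Weiss (2026) use it for the integrated error of nearest neighbor estimates without ties. In Lemma 2.1 nothing has to be computed about the law of $(a,B)$, because the quantities $E\{a\,\mu(B)\}=EU_i$ add up to at most one. The lower bound on $\mu(S(x,s))$ in Lemma 2.2 was obtained by Devroye from the relative differentiation of measures.

## 3. Monotone weights

Condition (2.1) excludes weight vectors that are positive on the whole sample. Stone (1977) allows them, provided that they are monotone. The proof above covers these weights too.

**THEOREM 3.1.** *Suppose that $v_{n1}\ge\dots\ge v_{nn}$, that $v_{n1}\to0$, and that $\sum_{i>k}v_{ni}\to0$ for some positive integers $k=k_n$ with $k/n\to0$. Then (1.3) holds for the nearest neighbor estimate.*

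**PROOF OF THEOREM 3.1.** With $v_{n,n+1}=0$, the numbers $\lambda_j=j(v_{nj}-v_{n,j+1})$ form a probability vector, and $\sum_iW_iZ_i=\sum_j\lambda_j\bar Z_j$, where $\bar Z_j$ is the mean of the $Z_i$ over the first $j$ neighbors of $x$. Suppose that (1.4) holds at $x$. For $j<n$, the proof of Lemma 2.1 gives $E|\bar Z_j|^p\le t$. For $j=n$, we have $E|\bar Z_n|^p\le\nu(R^d)\le t$ by letting the radius tend to infinity in (1.4). By convexity, the conclusion of Lemma 2.1 holds with $C=1$.

In (2.6) we now have $ET_2^2\le4\gamma^2v_{n1}\to0$ and

$$|T_1|\le\sup_{y\in S(x,D)}|f(y)-f(x)|+2\sup|f|\sum_{i>k}v_{ni}.$$

Here $D$ is the distance to the $k$th neighbor, and the proof that $D\to0$ in Lemma 2.2 used only $k/n\to0$. The rest of the proof of Theorem 2.1 is unchanged. $\square$
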